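\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Polynomial Lower Bound for Link Scheduling\\ in Radio Networks of Unknown Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study link scheduling and dynamic routing in radio networks whose nodes do not know the topology, not even their neighbors.
Given the topology, $k$ one-hop packets can be scheduled in $\mu$ rounds, where $\mu$ is the chromatic number of their conflict graph.
We prove that without it every algorithm needs $\Omega(k^{1/3-\eps}\mu)$ rounds on some instances, for each fixed $\eps>0$.
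The bound is unconditional.
It allows randomization, collision detection, unlimited messages and computation, and a central coordinator that sees what every node hears.
For algorithms with these powers the exponent $1/3$ is optimal: we give one that is within a factor $\tO(k^{1/3})$ of $\mu$ on every instance.
In dynamic routing, traffic that uses a fraction $\rho$ of the capacity, in bursts of order $\rho^{-1-\eps}$, forces latency $\Omega(\rho^{1+\eps}n)$ in some unknown networks of $n$ nodes, once $n$ is at least of order $\rho^{-3-\eps}$.
Hence, at each fixed rate $\rho<1$ and large enough fixed burstiness, routing based on network-wide gossiping has optimal worst-case latency up to a polylogarithmic factor.
\end{abstract}

\section{Introduction}

The throughput of a wireless network comes from using many links at once.
Which links can work together depends on interferences, and the nodes of an ad hoc network can discover these only by transmitting.
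We ask how much time this discovery must cost.

Chlebus et al.~\cite{CCGJK} showed that the optimal time to deliver one-hop packets in a radio network is the chromatic number of their conflict graph.
Their routing algorithm \textsc{Old-Go-First} colors a conflict graph after gossiping through the whole network, which contributes $\cO(n\log^4 n)$ rounds to the latency in a network of $n$ nodes.
This can far exceed the length of the schedule itself.
One would like to schedule nearly optimally without learning the whole network, or at least to obtain small latency in exchange for a moderate loss of throughput.
We show that neither is possible in general.

\paragraph{Related work.}
Adversarial models of traffic go back to Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Lim et al.~\cite{LJA} proved that the max-weight protocol is stable strictly inside the capacity region of a wireless network, when the feasible transmissions are given to the scheduler.
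For unknown radio networks, Cholvi et al.~\cite{CGJK} obtained stability at rates expressed through the degrees of the conflict graph, and Yang et al.~\cite{YDN} bounded the time to learn an interference graph in terms of its degree.
Degrees can be arbitrarily larger than the chromatic number.

In the geometric SINR model, Halld\'orsson and Mitra~\cite{HM} showed that a distributed algorithm of Kesselheim and V\"ocking~\cite{KV} is within a logarithmic factor of the optimum, for standard power assignments.
They also gave a logarithmic lower bound for algorithms that rely on acknowledgments only.
Kesselheim~\cite{K} converted static scheduling algorithms into dynamic ones.
Shah et al.~\cite{STT} proved that high throughput and low delay are incompatible in general networks for computationally efficient schedulers, under complexity assumptions.
We know of no earlier polynomial lower bound, relative to the optimal schedule, for randomized algorithms with unrestricted messages and computation.

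Our proofs borrow several ideas.
Hiding a solution among randomly packed candidate sets appears in Halld\'orsson et al.~\cite{HSSW}.
The graphs of Lemma~\ref{lem:twins} apply the reduction of Feige et al.~\cite{FGLSS} to linear constraints that are locally but not globally satisfiable, in the manner of~\cite{CFI,BOT,Tul}.
Our algorithm adapts the container method of Kleitman and Winston~\cite{KW}, whose use with random samples follows Blais and Seth~\cite{BS}; see also~\cite{GGR}.
Refining colorings of successive samples was used for graph streams by Assadi et al.~\cite{ASY}.

\paragraph{Our results.}
Fix $\eps>0$.
For $k^{1/3}\le\chi\le k$, every algorithm needs $\Omega(\chi\,(k/\chi)^{1/2-\eps})$ rounds on some set of at most $k$ one-hop packets that could be scheduled in $\chi$ rounds (Theorem~\ref{thm:static}).
The loss reaches $k^{1/3-\eps}$ when $\chi$ is about $k^{1/3}$.
This holds even if a coordinator communicates with all the nodes for free.
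With such a coordinator, $\tO(\min\{\sqrt{k\chi},\,k^{1/3}\chi\})$ rounds suffice for every $\chi$ (Theorem~\ref{thm:upper}), where $\tO$ hides factors polylogarithmic in~$k$.
So the best ratio to the optimum for coordinated algorithms is $k^{1/3\pm o(1)}$.
We do not prove this upper bound for algorithms without a coordinator.

For dynamic routing, we measure the injection rate $\rho$ as a fraction of the network's capacity.
We prove that latency $\Omega(\rho^{1+\eps}n)$ is unavoidable in unknown networks, when the burstiness and $n$ are at least suitable multiples of $\rho^{-1-\eps}$ and $\rho^{-3-\eps}$, respectively (Theorem~\ref{thm:dynamic}).
A simple variant of \textsc{Old-Go-First} matches this up to a factor $\cO(\log^4 n)$ for fixed $\rho<1$ and fixed burstiness (Theorem~\ref{thm:gossip}).

\section{Scheduling against Unknown Interferences}

We use the radio model of~\cite{CCGJK}.
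A network is a connected undirected graph with nodes named $1,\ldots,n$.
Time passes in synchronous rounds, and in every round each node transmits or listens.
A listening node \emph{hears} a message if exactly one of its neighbors transmits.
We also let it distinguish silence, when no neighbor transmits, from a collision, when at least two do.

\subsection{Tours and conflicts}

A \emph{tour} is a packet with a prescribed path from its \emph{source} to its \emph{destination}.
It advances by one link when the next node of the path hears it from the current one.
A message carries at most one tour and any number of control bits.
The \emph{latency} of a tour is the time from its injection to its delivery.

For a set $F$ of tours, let $\mu(F)$ be the length of a shortest schedule that delivers all of them.
Two one-link tours \emph{conflict} if they share a node or if the source of one is a neighbor of the destination of the other.
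This defines the \emph{conflict graph}.
One-link tours can be delivered in the same round exactly when they are independent in this graph.
So for such tours $\mu(F)$ is its chromatic number~\cite[Theorem~1]{CCGJK}.
Delivering a given set of one-link tours is the \emph{static link scheduling} problem.

\subsection{Distributed and coordinated algorithms}

In a \emph{distributed} algorithm, a node knows only $n$, its name, the tours injected into it, and what it has observed while listening.

A \emph{coordinated} algorithm is run by a coordinator that knows $n$ and all the injected tours, but is not told the other edges of the network.
In each round it chooses the transmitting nodes and their messages.
It then learns, for every listening node, whether there was silence or a collision, or else which node was heard.

Both kinds of algorithm may be randomized, and computation is free.
A coordinator can simulate all the nodes of a distributed algorithm.
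Lower bounds for coordinated algorithms therefore apply to distributed ones.

\subsection{Adversaries bounded by capacity}

An adversary of \emph{type} $(\rho,b)$ may inject tours in any way such that the set $F_\tau$ of tours injected in each time interval $\tau$ satisfies
\[
\mu(F_\tau)\le\rho\,|\tau|+b .
\]
We call $\rho$ the \emph{rate} and $b$ the \emph{burstiness}.
Traffic that some schedule serves with bounded latency is of type $(1,b)$ for some~$b$, so $\rho$ is a fraction of the capacity.

The adversary in~\cite{CCGJK} is instead restricted by the load of each node, which is the number of tours that the node conflicts with.
Load does not determine capacity.
Tours with $\mu=2$ can put an arbitrarily large load on a node.
Conversely, three alternate links of a six-cycle, oriented the same way around it, conflict pairwise, yet no node conflicts with more than two of them.
Thus a load rate above $2/3$ already permits traffic that cannot be served.
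We neither use the latency analysis of~\cite{CCGJK} nor claim lower bounds against its adversary.

\section{Lower Bounds}

We arrange links into many overlapping \emph{groups}.
Links that share no group conflict, so a round can examine only a constant number of groups closely.
A few hidden groups are \emph{good}: each can be scheduled quickly, and together they cover all the links.
The other groups are \emph{bad}, and are slow to schedule.
A node that transmits alone gives away its neighbors in all its groups at once, so we must make the two kinds look identical under such observations.

Fix $0<\eta<1/20$ and put $j=\lceil 2/\eta\rceil$ and $C=\lceil 4/\eta\rceil$.
In this section $q$ is an integer that is sufficiently large in terms of $\eta$, and implicit constants may depend on~$\eta$.
We use standard Chernoff bounds, including the following one for a binomial variable $Z$; see~\cite{MU}:
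\begin{equation}
\label{eq:chernoff}
\Pr(Z\ge z)\le 2^{-z}\qquad\text{for } z\ge 6\,\mathbb{E}Z .
\end{equation}

\subsection{Graphs that look alike}

\begin{lemma}
\label{lem:twins}
There are two probability distributions, called good and bad, on graphs with a common set of $q$ vertices, with these properties.
\begin{enumerate}
\item[(a)] Every good graph has chromatic number at most $q^\eta$. No bad graph has an independent set larger than $q^\eta$.
\item[(b)] For any $j$ vertices, the joint distribution of their neighborhoods is the same in both cases.
\item[(c)] In every good or bad graph, the set of ordered pairs of adjacent vertices is a union of at most $q^\eta$ products $A\times B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose primes $P\in[q^{1/j},2q^{1/j}]$ and $Q\in[2\log_2q,4\log_2q]$.
Then $j^2<Q<P$, and both $Q^{j^2}$ and $Q^2P$ are at most $q^\eta$.
Let $a$ range over $\{0,\ldots,Q-1\}$, regarded as a subset of both $\mathbb{F}_P$ and $\mathbb{F}_Q$.
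Let $c$ range over the polynomials of degree less than $j$ over $\mathbb{F}_P$, and $f$ over those of degree less than $j^2$ over $\mathbb{F}_Q$.

Given a table $r$ of values $r_c(a)\in\mathbb{F}_Q$, define a graph $G(r)$ on the pairs $(c,f)$.
Vertices $(c,f)$ and $(c',f')$ are adjacent if, for some $a$,
\[
c(a)=c'(a)\qquad\text{and}\qquad f(a)+r_c(a)\ne f'(a)+r_{c'}(a).
\]
Fixing $a$, $c(a)$ and $f(a)+r_c(a)$ gives a product set of adjacent pairs, so $Q^2P$ products cover all such pairs.
The graph $G(0)$ is properly colored by $f$, with $Q^{j^2}$ colors.

Next we find $r$ for which $G(r)$ has no independent set of size $QP$.
An independent set contains at most one vertex for each~$c$.
Moreover, there is a function $\phi:\{0,\ldots,Q-1\}\times\mathbb{F}_P\to\mathbb{F}_Q$ such that each of its vertices satisfies $\phi(a,c(a))=f(a)+r_c(a)$ for all~$a$.
Fix $\phi$ and choose $r$ uniformly at random.
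Each $c$ admits such an $f$ with probability $Q^{j^2-Q}$, independently of the others.
The probability that $QP$ polynomials $c$ do so is at most $(P^jQ^{j^2-Q})^{QP}\le Q^{-2QP}$.
There are only $Q^{QP}$ functions $\phi$, so the required table $r$ exists.
Fix it.

For each $c$, let $g_c$ be an independent uniformly random polynomial of degree less than $j^2$ over $\mathbb{F}_Q$.
The good graph is $G(g)$ and the bad graph is $G(r+g)$.
The map $(c,f)\mapsto(c,f+g_c)$ shows that they are isomorphic to $G(0)$ and $G(r)$, respectively.
This gives (a) and~(c).

For (b), let $D$ be the set of first coordinates of the $j$ given vertices.
We construct polynomials $g^*_c$ of degree less than $j^2$ such that the table $r^*=r+g^*$ satisfies
\begin{equation}
\label{eq:agree}
r^*_c(a)=r^*_{c'}(a)\qquad\text{whenever } c'\in D \text{ and } c(a)=c'(a).
\end{equation}
Treat the polynomials $c$ one at a time, starting with those in~$D$.
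Distinct polynomials $c,c'$ agree at fewer than $j$ arguments, so the earlier members of $D$ prescribe $g^*_c$ at fewer than $j^2$ arguments.
Two prescriptions at the same argument coincide, because~\eqref{eq:agree} already holds among the earlier members of~$D$.
Interpolation provides~$g^*_c$.
By~\eqref{eq:agree}, the given vertices have the same neighborhoods in $G(r^*+g)$ as in $G(g)$, for every~$g$.
Since $g^*+g$ is distributed as $g$, property (b) follows.

There are at least $P^j\ge q$ vertices.
Restricting both graphs to a fixed set of $q$ vertices preserves all three properties.
\end{proof}

\subsection{Groups and cells}

A \emph{group} is a set of $q^2$ points, partitioned into $q$ \emph{cells} of $q$ points each.

\begin{lemma}
\label{lem:groups}
There is a family of $m=\lfloor q^{2-6\eta}\rfloor$ groups on $q^3$ points with these properties.
\begin{enumerate}
\item[(G1)] Each point lies in at least $q^{1-6\eta}/2$ and at most $2q^{1-6\eta}$ groups.
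\item[(G2)] A cell meets each group other than its own in at most $\ln q$ points.
\item[(G3)] If $W$ is a set of at most $q^{2\eta}$ points, then the sum of $|\Gamma\cap W|$ over the groups $\Gamma$ with $|\Gamma\cap W|\ge2$ is at most $C|W|$.
\item[(G4)] For every set $E$ of points, at most $|E|$ groups have a cell with more than $j$ points of~$E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the groups and their partitions independently and uniformly at random.
We show that each property fails with probability $o(1)$.
Any $i$ given points lie in a given group with probability at most~$q^{-i}$, with equality for $i=1$.

Property (G1) follows from the Chernoff bound.
A cell meets another group in at least $i$ points with probability at most $\binom qi q^{-i}\le1/i!$.
For $i>\ln q$ this is smaller than any fixed power of $1/q$, which gives~(G2).

For (G3), fix $W$ and let $Z$ be the sum in question.
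By independence of the groups,
\[
\mathbb{E}\,q^{\eta Z}\le\Bigl(1+\sum_{i\ge2}\bigl(q^{\eta}|W|/q\bigr)^i\Bigr)^m\le(1+2q^{6\eta-2})^m\le e^2 .
\]
Hence $Z>C|W|$ with probability at most $e^2q^{-4|W|}$.
There are at most $q^{3w}$ sets of each size $w$, so a union bound applies.

Property (G4) is trivial when $E$ is empty or $|E|\ge m$.
Otherwise, a given cell has more than $j$ points of $E$ with probability at most $(q|E|/q^3)^{j+1}\le q^{-12}$.
So $|E|$ groups have such a cell with probability at most $(mq^{-11})^{|E|}\le q^{-9|E|}$.
A union bound over $E$ completes the proof.
\end{proof}

Take any number $J$ of disjoint copies of this family, and call each copy a \emph{block}.
Properties (G1)--(G4) hold for their union, since both sides of the bounds in (G3) and (G4) add up over the blocks.
By (G2) and (G3), we also have:
\begin{enumerate}
\item[(G5)] \emph{If $W$ is a subset of a cell and $|W|\le q^{2\eta}$, then at most $\frac12C|W|\ln q$ pairs of points of $W$ lie in two or more groups.}
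\end{enumerate}

Let $S$ be a set of points.
A point $y$ is \emph{quiet for} $S$ if at most one point of $S\setminus\{y\}$ shares no group with~$y$.
A pair $(x,y)$ of distinct points is \emph{critical for} $S$ if $x\in S$, the point $y$ is quiet for $S$, and at most one group contains both.
The next lemma limits what a single round can examine.

\begin{lemma}
\label{lem:round}
There is a constant $h$, depending only on $\eta$, with the following property.
For every $S$ one can choose at most $2h$ points and at most $h$ groups so that each pair critical for $S$ contains a chosen point or lies in a chosen group.
\end{lemma}

\begin{proof}
Take a maximal collection of disjoint critical pairs, no two of which lie in a common group.
If it has fewer than $h$ pairs, choose their points and the groups containing these pairs.

Suppose instead that it contains pairs $(x_1,y_1),\ldots,(x_h,y_h)$, and let $W$ consist of their $2h$ points.
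Among the groups with at least two points in $W$, let $A_i$ be those containing $x_i$ and $B_i$ those containing~$y_i$.
By (G3), at least $h/2$ indices satisfy $|A_i\cup B_i|\le4C$.

The sunflower lemma~\cite{ER} says that a sufficiently long sequence of sets of bounded size contains any prescribed number of sets whose pairwise intersections are all equal.
So if $h$ is large in terms of $C$, then $3\cdot4^{4C}$ of these sets $A_i\cup B_i$ intersect pairwise in the same set~$K$.
Three of their indices, say $1,2,3$, have equal sets $A_i\cap K$ and equal sets $B_i\cap K$.

Since $y_1$ is quiet, it shares a group $\Gamma$ with $x_2$ or $x_3$, say with~$x_2$.
Then $\Gamma\in B_1\cap A_2\subseteq K$.
Hence $\Gamma\in A_i\cap B_i$ for $i=1,2,3$, contrary to the choice of the pairs.
\end{proof}

\subsection{Hard networks}

\begin{lemma}
\label{lem:hard}
For all $J\ge1$ and $n\ge2Jq^3$, there are $J$ fixed batches of $q^3$ one-link tours each, all with distinct sources, and a distribution on networks of $n$ nodes containing their links, with these properties.
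\begin{enumerate}
\item[(a)] In each of the networks, each batch $F$ satisfies $\mu(F)\le q^{1+3\eta}$.
\item[(b)] For every coordinated algorithm that is given all the tours in advance, with probability at least $1/2$, fewer than half of the sources are heard by any node during the first $T=\lfloor Jq^{2-8\eta}\rfloor$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The network.}
Use the $J$ blocks above.
Independently declare each group good with probability $p=q^{7\eta-1}$, and bad otherwise.
On each cell draw an independent \emph{cell graph} from Lemma~\ref{lem:twins}, good or bad according to its group.
Define a graph $H$ on the points as follows.
\begin{itemize}
\item Two points in no common group are adjacent.
\item Two points in two or more common groups are not adjacent.
\item Two points in exactly one common group are adjacent if and only if they lie in the same cell of this group and are adjacent in its cell graph.
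\end{itemize}
For each point $x$, create nodes $u_x$ and $v_x$ joined by an edge, and a tour from $u_x$ to~$v_x$.
For each edge $xy$ of $H$, add the edges $u_xv_y$ and $u_yv_x$.
The conflict graph of the tours is then $H$, and each block gives one batch.
Any remaining nodes form a fixed path attached to one destination.
By (G1), every point is adjacent in $H$ to more than half of all the points, so the network is connected.

Call a block \emph{covered} if it has at most $2q^{1+\eta}$ good groups and they contain all its points.
The expected number of good groups in a block is at most $q^{1+\eta}$.
By (G1), a given point lies in no good group with probability at most $\exp(-q^\eta/2)$.
Thus each block is covered with probability at least $1/2$, independently of the others.

A good group induces in $H$ a subgraph of a disjoint union of good cell graphs, so it can be colored with $q^\eta$ colors.
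A covered block therefore needs at most $2q^{1+2\eta}\le q^{1+3\eta}$ colors.
The final distribution is obtained by conditioning on all the blocks being covered, which gives~(a).
We first analyze the distribution without this conditioning, with the random bits of the algorithm fixed.

\medskip\noindent
\emph{What the algorithm learns.}
We reveal the random choices gradually.
In a given round, let $S$ and $S'$ be the sets of points $x$ for which $u_x$ and $v_x$ transmit, respectively.
Apply Lemma~\ref{lem:round} to both sets, by a fixed rule, and proceed as follows.
\begin{enumerate}
\item \emph{Mark} the chosen points. Marks are permanent.
\item \emph{Open} the chosen groups, and each group that now has a cell with more than $j$ marked points.
Opening reveals whether the group is good, as well as all its cell graphs.
\item Reveal the neighborhoods of the marked points in the cell graphs of the unopened groups.
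\end{enumerate}

The revealed data determine the outcome of the round.
Indeed, if $y$ is not quiet for $S$, then at least two neighbors of $v_y$ transmit.
If $y$ is quiet, then each pair $(x,y)$ with $x\in S\setminus\{y\}$ either lies in two groups or is critical.
In both cases we know whether it is an edge of $H$, so we know all the transmitting neighbors of~$v_y$.
The same argument with $S'$ applies to~$u_y$.
By induction, the data revealed so far also determine the transmitters of the next round.

It follows that the event of seeing a given history is an intersection of events, one per group, each depending only on the random choices of that group.
For an unopened group, this event prescribes at most $j$ neighborhoods in each cell.
By Lemma~\ref{lem:twins}(b), it has the same probability whether the group is good or bad.
So each group, at the moment it is opened, is good with conditional probability exactly~$p$.

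At most $4hT$ points are marked in $T$ rounds, so by (G4) at most $6hT$ groups are opened.
The number of good groups among them is dominated by a binomial variable with mean $6hTp\le6hJq^{1-\eta}$.
By~\eqref{eq:chernoff}, this number is less than $Jq/4$ except with probability $2^{-Jq/4}$.
In that case, fewer than $Jq^3/4$ points lie in opened good groups.

\medskip\noindent
\emph{How many other sources are heard.}
Fix a round, with its set~$S$.
For each point $x$ outside the opened good groups whose source $u_x$ is heard, select one $y$ such that $v_y$ hears~$u_x$.
We show that there are $\cO(q^{1+2\eta})$ selected pairs $(x,y)$.
Their second entries are distinct and quiet for~$S$.
Discard the at most $4h$ pairs that contain a point chosen for $S$ by Lemma~\ref{lem:round}.

Consider first the remaining pairs with $x\ne y$.
They are edges of $H$, so they are critical.
Hence they are edges of the cell graphs of at most $h$ groups.
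By Lemma~\ref{lem:twins}(c), they are covered by at most $hq^{1+\eta}$ products, each consisting of adjacent pairs of one cell graph.
Suppose that $w\le q^{2\eta}/2$ of them lie in one product $A\times B$, and note that $A$ and $B$ are disjoint.
For any two of them, $(x,y)$ and $(x',y')$, the pair $x'y$ is an edge of the cell graph.
It is not an edge of $H$, because $v_y$ hears $u_x$ while $u_{x'}$ transmits.
So it lies in two or more groups.
Property (G5) gives $w(w-1)\le Cw\ln q$.
Each product therefore contains $\cO(\log q)$ selected pairs, for a total of $\cO(q^{1+\eta}\log q)$.

Now let $I$ be the set of points $x$ in the remaining pairs with $x=y$.
It is independent in $H$, so any two of its points share a group.
Suppose that a cell contains $\lfloor q^{2\eta}\rfloor$ points of~$I$.
By (G5) and Tur\'an's theorem, among them there are at least $\lfloor q^{2\eta}\rfloor/(1+C\ln q)>q^\eta$ points no two of which share a second group.
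Pairs of these points are critical, so the group of the cell is opened.
It is bad, since $I$ avoids opened good groups.
But these points are independent in the cell graph, contrary to Lemma~\ref{lem:twins}(a).
Thus every group contains at most $q^{1+2\eta}$ points of~$I$.

By (G3), a pair of points lies in at most $C$ groups.
So at most $C|I|^2q^{1+2\eta}$ triples from $I$ lie in a group.
On the other hand, take any set $W$ of $C+2$ points of~$I$.
By (G3), one of them belongs to at most $C$ groups that contain another point of~$W$.
These groups cover the other $C+1$ points, so some triple from $W$ lies in a group.
If $|I|\ge C+2$, averaging over $W$ shows that at least $\binom{|I|}3/\binom{C+2}3$ triples from $I$ lie in a group.
Comparing the two counts gives $|I|=\cO(q^{1+2\eta})$.

\medskip\noindent
\emph{The total.}
In $T$ rounds, the number of heard sources outside the opened good groups is $\cO(Jq^{3-6\eta})$, which is less than $Jq^3/4$.
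So half of all the sources are heard with probability at most $2^{-Jq/4}$.
Conditioning on all the blocks being covered multiplies this probability by at most $2^J$, and leaves it below~$1/2$.
Averaging over the random bits of the algorithm gives~(b).
\end{proof}

The lemma counts sources heard by any node.
Consequently, the next two theorems remain true if packets may be rerouted and a message may carry many of them, as long as a packet leaves its source only in a message that is heard.

\begin{theorem}
\label{thm:static}
Fix $\eps>0$, and let $k$ and $\chi$ be positive integers with $k^{1/3}\le\chi\le k$.
For every coordinated algorithm, there is a network of $2k$ nodes and a set $F$ of at most $k$ one-link tours with $\mu(F)\le\chi$ on which, with probability at least $1/2$, the algorithm needs
\[
\Omega\bigl(\chi\,(k/\chi)^{1/2-\eps}\bigr)
\]
rounds.
In particular, on some instances it is slower than the optimum by a factor $\Omega(k^{1/3-\eps})$.
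\end{theorem}

\begin{proof}
Choose $\eta$ with $(1-11\eta)/(2+6\eta)\ge1/2-\eps$, and let $q=\lfloor(k/\chi)^{1/(2+6\eta)}\rfloor$.
If $q$ is too small for Lemma~\ref{lem:hard}, then $k/\chi$ is bounded, and $\chi$ tours from distinct leaves of a star to its center prove the claim.

Otherwise, $q^{1+3\eta}\le\sqrt{k/\chi}\le\chi$, so $J=\lfloor\chi/q^{1+3\eta}\rfloor$ is positive.
Also $Jq^3\le\chi q^2\le k$.
Apply Lemma~\ref{lem:hard} with $n=2k$, and let $F$ be the union of the batches.
Then $\mu(F)\le Jq^{1+3\eta}\le\chi$.
By averaging, in some network the algorithm needs more than $T=\Omega(\chi q^{1-11\eta})$ rounds with probability at least $1/2$.
This is the stated bound.
For the last claim, take $\chi=\lceil k^{1/3}\rceil$.
\end{proof}

\begin{theorem}
\label{thm:dynamic}
For each $\eps>0$ there is a constant $c$ such that the following holds whenever $0<\rho\le1$, $b\ge c\rho^{-1-\eps}$ and $n\ge c\rho^{-3-\eps}$.
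For every coordinated algorithm, there is a network of $n$ nodes and a finite injection pattern of one-link tours, of type $(\rho,b)$, in which with probability at least $1/2$ at least half of the tours have latency $\Omega(\rho^{1+\eps}n)$.
\end{theorem}

\begin{proof}
Take $\eta$ small in terms of~$\eps$.
Let $q$ be the least integer that is large enough for Lemma~\ref{lem:hard} and satisfies $q^{1-11\eta}\ge4/\rho$.
Then $q=\cO(\rho^{-1/(1-11\eta)})$.
For a suitable $c$ we have $b\ge q^{1+3\eta}$, and $J=\lfloor n/(2q^3)\rfloor$ is positive.

Put $w=\lceil q^{1+3\eta}/\rho\rceil$, so that $w\le q^{2-8\eta}/2$.
Inject the $i$th batch of Lemma~\ref{lem:hard} in round~$iw$.
An interval $\tau$ containing $i$ batches has length at least $(i-1)w$.
Hence $\mu(F_\tau)\le iq^{1+3\eta}\le\rho|\tau|+b$, as required.

All the tours are injected by round $Jq^{2-8\eta}/2$.
In some network, with probability at least $1/2$, half of them are still undelivered after round $\lfloor Jq^{2-8\eta}\rfloor$.
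Their latency is at least $Jq^{2-8\eta}/2\ge n/(8q^{1+8\eta})=\Omega(\rho^{1+\eps}n)$.
\end{proof}

\section{Efficient Scheduling and Routing}

We now give a coordinated algorithm for static link scheduling, called \textsc{Sample-And-Split}.
It colors a small random sample of the tours, and uses this coloring to divide all the tours into parts with few internal conflicts.

Let there be $k\ge2$ one-link tours, and put $\lambda=\lceil\log_2k\rceil+1$.
Neighbors and degrees of tours refer to the conflict graph.
The \emph{degree of a set} of tours is the maximum degree of the subgraph it induces.
We write $N[A]$ for the tours in $A$ together with their neighbors.
``With high probability'' means with probability $1-k^{-c}$, for a constant $c$ as large as desired.
A tour that happens to be delivered early continues to take part with dummy messages.

The coordinator uses two procedures.

\medskip\noindent
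\emph{Sensing} computes $N[A]$ in two rounds.
First all the sources of $A$ transmit, and then all its destinations do.
A tour sharing no node with $A$ is in $N[A]$ exactly when its destination observes something other than silence in the first round, or its source does so in the second.

\medskip\noindent
\emph{Probing} takes a set $R$ of degree less than a given integer~$D$.
In each of $\cO(D\lambda)$ rounds, every tour of $R$ is selected independently with probability $1/D$, and every source of a selected tour transmits one such tour.
For $y\in R$ and $x\in R\cap N[\{y\}]$, the tour $x$ is the only selected one in $N[\{y\}]$ with probability at least $1/(eD)$.
If $x=y$, this delivers~$y$.
If $x$ and $y$ share no node and the source of $x$ is adjacent to the destination of $y$, then this destination hears that source.
So, with high probability, probing delivers all of $R$ and reveals the conflict graph on~$R$.

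\begin{lemma}
\label{lem:split}
Suppose the coordinator is given a set $F$ of tours and numbers $\Delta$, $d\ge1$ and an integer $\chi\le k$, such that $F$ has degree at most $\Delta$ and $\mu(F)\le\chi$.
In $\tO(\chi+\Delta/d)$ rounds it can, with high probability, partition $F$ into $\cO(\chi\lambda)$ sets of degree $\cO(d\lambda^4)$.
\end{lemma}

\begin{proof}
The coordinator makes repeated attempts on the set $U$ of tours not yet placed in a part.
Put $\sigma=|U|/d$.
If $\sigma<100\chi\lambda^2$, it divides $U$ into $\chi$ nearly equal parts, each of size $\cO(d\lambda^2)$, and stops.
Otherwise let
\[
\beta=\frac1{100\lambda^2},\qquad g=\frac{\beta\sigma}{100\chi\lambda}.
\]
Sampling at rate $p$ means keeping each element independently with probability $\min\{1,p\}$.
An attempt has three phases.

\medskip\noindent
\emph{Phase 1}: coloring a sample.
Sample $R$ from $U$ at rate $1/d$.
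With high probability its degree is $\cO(\Delta/d+\lambda)$.
Learn its conflict graph by probing, and partition $R$ into independent sets $R_1,\ldots,R_\chi$.

\medskip\noindent
\emph{Phase 2}: extending the colors.
For $i=1,\ldots,\chi$, start with $Y=U\setminus(X_1\cup\cdots\cup X_{i-1})$ and repeat these steps while $Y$ is nonempty:
\begin{enumerate}
\item Put $z=|Y|$. Sample $A$ from $R_i\cap Y$ at rate $\beta$, and delete $N[A]$ from~$Y$.
\item Sample $B$ from $Y$ at rate $g/z$, and delete $N[B]$ from~$Y$.
\item If $|Y|>z/2$, stop repeating.
\end{enumerate}
Let $X_i$ be the final set~$Y$.

\medskip\noindent
\emph{Phase 3}: splitting.
Distribute the tours of each $X_i$ independently and uniformly among $\lceil\chi|X_i|/|U|\rceil$ new parts.

\medskip
There are at most $\lambda$ iterations for each $i$, so an attempt takes $\tO(\chi+\Delta/d)$ rounds.
The sets $X_i$ are disjoint, so it creates at most $2\chi$ parts.

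With high probability, every tour that survives Step~2 had $\cO(\lambda z/g)$ neighbors in~$Y$.
A nonempty $X_i$ has more than $z/2$ elements, so its degree is $\cO(\lambda|X_i|/g)$.
After Phase~3, the degrees of the parts are $\cO(\lambda|U|/(\chi g)+\lambda)=\cO(d\lambda^4)$ with high probability.

It remains to show that $X=X_1\cup\cdots\cup X_\chi$ is large.
For this purpose we may analyze the process in which probing never fails.

We first show that $X$ contains much of~$R$.
A tour of $R_i\setminus X$ is deleted in some iteration for color~$i$.
Since $R_i$ is independent, Step~1 deletes from it only $A$, whose expected size is at most $\beta|R_i|$.
A tour of $Y$ with $t$ neighbors in $R_i\cap Y$ survives Step~1 with probability at most $(1-\beta)^t$, and $t(1-\beta)^t\le1/\beta$.
So the expected number of edges between $R_i\cap Y$ and $Y$ after Step~1 is at most $z/\beta$.
Step~2 therefore deletes at most $(g/z)(z+z/\beta)\le2g/\beta$ tours of $R_i$ in expectation.
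Altogether,
\[
\mathbb{E}\,|R\setminus X|\le\lambda\beta\sigma+2\chi\lambda g/\beta\le0.03\,\sigma .
\]
Let $M$ be the total size of all the sets $A$ and $B$ in the attempt.
Then $\mathbb{E}M\le\lambda\beta\sigma+\chi\lambda g\le0.02\,\sigma/\lambda$.
Also $|R|\ge3\sigma/4$ except with probability $e^{-\sigma/32}$.
By Markov's inequality, with probability at least $3/4-e^{-\sigma/32}$ we have
\begin{equation}
\label{eq:attempt}
|X\cap R|\ge\sigma/2\qquad\text{and}\qquad M\le0.16\,\sigma/\lambda .
\end{equation}

Next we show that a small set is unlikely to satisfy~\eqref{eq:attempt}.
Given $U$ and the conflict graph, the list of the sets $A$ and $B$ determines~$X$.
Write this list using one symbol per tour and at most $2\chi\lambda\le0.02\,\sigma/\lambda$ separators.
Under~\eqref{eq:attempt} it has at most $0.18\,\sigma/\lambda$ symbols, from an alphabet of size $k+1\le2^\lambda$.
Padding with separators shows that $X$ then belongs to a family of at most $2^{0.18\sigma}$ sets, and this family does not depend on~$R$.
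By~\eqref{eq:chernoff}, a fixed set of at most $|U|/12$ tours contains at least $\sigma/2$ elements of $R$ with probability at most $2^{-\sigma/2}$.
Therefore
\[
\Pr\bigl(|X|>|U|/12\bigr)\ge 3/4-e^{-\sigma/32}-2^{-0.32\sigma}>1/2 .
\]
With high probability, the procedure ends after $\cO(\lambda)$ attempts.
\end{proof}

Given a bound $\chi\le k$ on the chromatic number, \textsc{Sample-And-Split} works as follows.
If $\chi\ge k^{1/3}$, it applies Lemma~\ref{lem:split} once, with $\Delta=k$ and $d=\sqrt{k/\chi}$.
If $\chi<k^{1/3}$, it applies the lemma with $\Delta=k$ and $d_1=k^{2/3}/\chi$, and then to each resulting part with $\Delta=\cO(d_1\lambda^4)$ and $d_2=k^{1/3}/\chi$.
In both cases it delivers the final parts one after another by probing.

When no bound is known, the algorithm tries $\chi=1,2,4,\ldots$, and finally $\chi=k$, until all the tours are delivered.
A trial is abandoned if it exceeds its time bound or meets a sample that cannot be colored.
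Any tours left after the last trial are sent one per round.

\begin{theorem}
\label{thm:upper}
The coordinated algorithm \textsc{Sample-And-Split} delivers any set $F$ of $k$ one-link tours, in any unknown network, in an expected number of rounds
\[
\tO\Bigl(\min\bigl\{\sqrt{k\,\mu(F)},\ k^{1/3}\mu(F)\bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
A trial with $\chi\ge k^{1/3}$ takes $\tO(\chi+k/d+\chi d)=\tO(\sqrt{k\chi})$ rounds.
A trial with $\chi<k^{1/3}$ takes
\[
\tO\Bigl(\frac k{d_1}+\chi\Bigl(\chi+\frac{d_1}{d_2}\Bigr)+\chi^2d_2\Bigr)=\tO(k^{1/3}\chi)
\]
rounds.
In each case this is the smaller of the two expressions $\sqrt{k\chi}$ and $k^{1/3}\chi$.
The first trial with $\chi\ge\mu(F)$ has $\chi<2\mu(F)$, and it succeeds with probability at least $1-1/k$.
It is preceded by $\cO(\lambda)$ trials with smaller~$\chi$.
If it fails, the rest of the execution takes $\tO(k)$ rounds, which adds $\tO(1)$ to the expectation.
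\end{proof}

For comparison with Theorem~\ref{thm:dynamic}, we record what the window technique of~\cite{CCGJK} yields against our adversaries.
As there, we use the deterministic gossiping algorithm of~\cite{CKPR}.
In an unknown network with names $1,\ldots,n$, it makes one rumor of each node known to all the nodes in $S(n)=\cO(n\log^4n)$ rounds.

\begin{theorem}
\label{thm:gossip}
There is a deterministic distributed algorithm with latency $\cO\bigl(\frac{n\log^4n+b}{1-\rho}\bigr)$ against every adversary of type $(\rho,b)$ with $\rho<1$, in every network of $n$ nodes and for tours of any length.
\end{theorem}

\begin{proof}
Divide time into windows.
In the first one, of $n$ rounds, the nodes transmit in the order of their names and so learn their neighbors.
Each later window starts with gossiping the lists of neighbors and the descriptions of the tours injected in the preceding window.
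All the nodes then compute and execute the same shortest schedule for these tours.
The window lengths satisfy $w_1=n$ and $w_{i+1}\le S(n)+\rho w_i+b$.
By induction, $w_i\le(n+S(n)+b)/(1-\rho)$, and each tour is present during at most two windows.
\end{proof}

\section{Conclusion}

The chromatic number of the conflict graph determines the best schedule of one-hop packets, but an algorithm that must discover the interferences can be forced to exceed it by a polynomial factor.
With free coordination and computation, the worst-case factor for $k$ packets is $k^{1/3\pm o(1)}$.
In dynamic routing, for each fixed $0<\rho<1$ and each sufficiently large fixed $b$, the optimal worst-case latency in unknown networks lies between $\Omega(n)$ and $\cO(n\log^4n)$.
Lowering the rate to $n^{-o(1)}$ still leaves latency $n^{1-o(1)}$, for a suitable burstiness $n^{o(1)}$.

These lower bounds measure the cost of learning the network.
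They do not apply once the topology is known, and they use dense networks with no geometric structure.
We leave open whether the factor $k^{1/3+o(1)}$ can be attained without a coordinator, and what the optimal time is when the chromatic number is below~$k^{1/3}$.

\end{document}
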